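# A Property-Based Classification of Rich and Consistent Clustering Functions

Claude

*Autonomous unpublished manuscript*

Ackerman, Ben-David and Loker proved that richness and consistency imply threshold richness ([1], Theorem 1 of the supplement): such a function recovers every clustering that is separated widely enough. We show that much more follows once scale invariance and isomorphism invariance, which they regard as common to their whole taxonomy, are included. For $k\ge4$ clusters, the function must optimize a sum of $p$-th powers of distances, or minimize the diameter lexicographically, or be a weighted form of single linkage. This holds on each fixed domain, with no assumption of locality, order invariance, continuity or an underlying objective. For the $p$-th power functions on $n$ points, the separation needed for threshold richness is exactly $\lfloor (n-k+1)^2/4\rfloor^{1/|p|}$.

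Section 1 defines the properties, Section 2 defines the three families of functions, and Section 3 contains the theorems and their proofs.

## 1 Definitions of properties

Let $X$ have $n$ points. An *edge* is a pair of distinct points. As in [4], a distance function $d$ gives each edge a positive length, and no triangle inequality is required. We identify a partition with the set of edges inside its blocks. A clustering function returns a partition $F(X,d,k)$ into $k$ blocks, written $F(d)$ when $X$ and $k$ are fixed.

### 1.1 Isomorphism invariance

The following condition is implied by the isomorphism invariance of [1], by taking inputs with distinct lengths. It allows ties to be broken in a fixed order.

**Definition 1.** *$F$ is* isomorphism invariant up to ties *if, for a dense set of distance functions $d$, every bijection $\pi:X\to X'$ satisfies $F(X',\pi d,k)=\pi F(X,d,k)$.*

### 1.2 Scale invariance and consistency

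These two properties are due to Kleinberg [4].

**Definition 2.** *$F$ is* scale invariant *if $F(cd)=F(d)$ for all $c>0$.*

**Definition 3.** *Call $d'$ a* $C$-variant *of $d$ if $d'\le d$ on $C$ and $d'\ge d$ elsewhere. $F$ is* consistent *if $F(d')=F(d)$ for every $F(d)$-variant $d'$ of $d$.*

### 1.3 Richness properties

Richness for fixed $k$ appears in [3], and threshold richness in [1].

**Definition 4.** *$F$ is* rich *if every $k$-clustering is an output. It is* threshold rich *if for every $k$-clustering $C$ there are $0<a<b$ such that $F(d)=C$ whenever $d\le a$ on $C$ and $d\ge b$ elsewhere.*

The *threshold ratio* $\gamma(F)$ is the infimum of the ratios $b/a>1$ that work for all $C$. The theorem of [1] shows that it is finite for rich and consistent functions. Kuroda et al. [5] prove an analogous recovery statement for methods that output hierarchies.

### 1.4 Locality and sensitivity

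Locality is taken from [1]. Neither property in this subsection is assumed in the classification.

**Definition 5.** *$F$ is* local *if, whenever $Y$ is a union of $j$ clusters of $F(X,d,k)$, the clustering $F(Y,d,j)$ consists of those clusters.*

We say that $C$ *wins at* $d$ if $d$ is a limit of inputs on which $F$ returns $C$.

**Definition 6.** *$F$ is* sensitive *if, whenever $C\ne C'$ both win at $d$, shortening any one edge of $C\setminus C'$ stops $C'$ from winning.*

## 2 Clustering functions

### 2.1 Linkage-based clustering

For blocks $P,Q$ of a partition $M$, let $M_{PQ}$ be the partition obtained by merging them.

We call $F$ a *weighted single linkage* if there are weights $\omega^M_{PQ}>0$, indexed by the $(k+1)$-partitions $M$ and their pairs of blocks, such that whenever $F(d)=M_{PQ}$, the pair $P,Q$ minimizes
$$\omega^M_{PQ}\min_{x\in P,\,y\in Q}d(x,y).$$
If the weights are constant for each $M$, this is single linkage, up to ties. Bosagh Zadeh and Ben-David [3] characterized single linkage by adding order invariance and a minimum spanning tree condition to richness and consistency.

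### 2.2 Objective-based clustering

For real $p\neq0$, a *$p$-min-sum* function returns a minimizer of $\operatorname{sgn}(p)\sum_{e\in C}d(e)^p$. For $p=1$ this is min-sum, whose characterization was left open in [3]. For $p<0$ it is minimum $k$-cut with similarities $d^p$. See [9] for a characterization of a related algorithm through Gomory–Hu trees.

A *lexicographic diameter* function returns a clustering $C$ with $\max_{C\setminus C'}d\le\max_{C'\setminus C}d$ for every other $k$-clustering $C'$. This determines $C$ when the lengths are distinct.

With ties broken in a fixed order, $p$-min-sum is rich, consistent, scale invariant and isomorphism invariant up to ties. Its limits as $p\to\infty$ and $p\to-\infty$ are lexicographic diameter and single linkage, which have the same four properties.

## 3 Proofs

### 3.1 Property relationships

**Theorem 1.** *Let $k\ge4$ and $n\ge k+2$. If $F(X,\cdot,k)$ is rich, consistent, scale invariant and isomorphism invariant up to ties, then it is exactly one of the following:*

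- *(a) a $p$-min-sum function, for a unique $p\ne0$;*
- *(b) a lexicographic diameter function;*
- *(c) a weighted single linkage.*

*Proof.* By Lemma 7, $F$ satisfies one of two conditions, (L) or (S). Under (L), Lemma 12 gives (a) with $p>0$, or (b). Under (S), Lemma 18 gives (a) with $p<0$, or (c).

To tell the cases apart, isolate four points $x,a,b,c$ as in Lemma 2(c). Let $xa$ and $xb$ have lengths $s$ and $t$. Make $ab$ very short and $ac,bc$ very long. By Lemma 1(c), the output on these points is $xab|c$ or $ab|xc$. In the three cases, it changes when $d(x,c)$ crosses, respectively,
$$(s^p+t^p)^{1/p},\qquad \max(s,t),\qquad \text{a constant multiple of }\min(s,t).\tag{1}$$
These *switching functions* are all different. □

Neither invariance can be dropped. The minimizers of $\sum_{e\in C}(d(e)+d(e)^2)$, and of $\sum_{e\in C}c_ed(e)$ with distinct $c_e>0$, are rich and consistent but have other switching functions.

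**Theorem 2.** *Let $F$ be as in Theorem 1. Then $F$ is a $p$-min-sum function if and only if it is sensitive, and in that case*
$$\gamma(F)=\left\lfloor (n-k+1)^2/4\right\rfloor^{1/|p|}.$$
*Moreover, $\gamma(F)=1$ if and only if $F$ is single linkage or lexicographic diameter.*

*Proof.* In case (a) every winner is optimal, which gives sensitivity. In the other cases, both clusterings win at the switching value (1). For $s\ne t$, one of $s,t$ can be decreased without changing that value, so $F$ is not sensitive.

In case (a), comparing objective values shows that $\gamma(F)^{|p|}$ is the maximum of $|C\setminus D|/|D\setminus C|$ over $k$-clusterings $C\neq D$. Suppose $C\cap D$ has $k+r$ blocks. Then $|D\setminus C|\ge r$. Also, $C$ arises from $C\cap D$ by $r$ merges, each adding at most $\lfloor (n-k+1)^2/4\rfloor$ edges. The resulting bound is attained when $C$ has $k-1$ singletons, and $D$ joins two of them and halves the large cluster.

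Single linkage and lexicographic diameter have $\gamma=1$ by their definitions. If $\omega^M_{PQ}>\omega^M_{ST}$ in case (c), then $M_{PQ}$ is not returned when its edges have length $1$ and all others are slightly longer. So $\gamma>1$. □

**Theorem 3.** *Suppose $F$ has the four properties of Theorem 1 for all $X$ and $k$, and is local. Then one of (a), (b), (c) holds simultaneously for all $X$ and all $2\le k\le |X|-2$, with a single $p$ in case (a).*

*Proof.* Add two points far from $X$ and from each other, and ask for $k+2$ clusters. By Lemma 2(a) the new points are singletons, and by locality the other clusters form $F(X,d,k)$. Theorem 1 applies to the larger domain, and its conclusion restricts to $X$. By locality again, the switching function is that of $F$ on four points with two clusters, so it does not depend on $X$ or $k$. □

Section 3.6 shows that (c) cannot be replaced by single linkage. We do not determine which weights occur in (c), and we do not treat $k=2,3$ without locality.

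### 3.2 Comparing clusterings

From here through Section 3.5, $F$ is as in Theorem 1. By consistency, $C$ wins at $d$ exactly when $F$ returns $C$ on every $C$-variant in which all inequalities are strict. So winning is preserved by $C$-variants, scaling, relabeling and limits.

**Lemma 1.** *Let $C\ne C'$ be $k$-clusterings.*

- *(a) If $F(d)=C$, $d'\le d$ on $C\setminus C'$, and $d'\ge d$ on $C'\setminus C$, then $F(d')\ne C'$.*
- *(b) If $C$ wins at $d$ and $C'$ wins at $d'$, then $\max_{C\setminus C'}d'/d\ge\min_{C'\setminus C}d'/d$.*
- *(c) There is a constant $\Gamma>1$ such that $C'$ does not win at $d$ if $\Gamma\max_{C\setminus C'}d\le\min_{C'\setminus C}d$. We then say that $C$* dominates *$C'$.*

*Proof.* For (a), take $\min(d,d')$ on $C\cap C'$, $\max(d,d')$ outside $C\cup C'$, and $d$ elsewhere. This is both a $C$-variant of $d$ and a $C'$-variant of $d'$. If (b) failed, rescaling $d'$ and perturbing both inputs would contradict (a). For (c), fix an input $d_C$ with output $C$ for each $C$, take $\Gamma>\max_C(\max d_C/\min d_C)$, and apply (b). □

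Parts of $X$ are *far apart* if every edge between parts is at least $\Gamma$ times as long as every edge within a part.

**Lemma 2.** *Let $X$ be divided into at most $k$ parts that are far apart, and let $W$ win.*

- *(a) $W$ refines the parts.*
- *(b) Suppose one part is a disjoint union of nonempty sets $S,T$, with at least $k-2$ points outside it. If the edges inside $S$ and inside $T$ are at most $1/\Gamma$ times all other edges, then $W$ splits neither $S$ nor $T$.*
- *(c) Suppose the parts are $Y$, with $|Y|\ge2$, and $k-2$ others whose edges are at most $1/\Gamma$ times those in $Y$. Then $W$ consists of those $k-2$ parts and a cut of $Y$ into two. We say that $Y$ is* isolated.

*Proof.* In each case a counterexample is dominated. In (a), intersect $W$ with the parts and merge blocks within parts until $k$ remain. In (b), replace the clusters in $S\cup T$ by $S$ and $T$, and split other clusters until there are $k$. In (c), exactly one part is split, and if it is not $Y$, split $Y$ instead. □

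A *gauge* is a positive, nondecreasing function of a positive vector that is homogeneous of degree one. A gauge $\theta$ is continuous, and $\theta(u)=\lim_{\epsilon\downarrow0}\theta(u+\epsilon\mathbf 1)$ extends it continuously to nonnegative vectors.

The next lemma uses the pairwise threshold method from proofs of Roberts' theorem [8, 6]. Compare also [7].

**Lemma 3.** *Let $C_i=E_0\cup E_i$, $1\le i\le l$, be distinct $k$-clusterings, where $l\ge3$ and $E_0,\dots,E_l$ are disjoint. Suppose that all lengths on $E_1\cup\dots\cup E_l$ extend to an input on which $F$ returns some $C_i$. Then there are gauges $\theta_i$ of the lengths on $E_i$ such that $C_i$ wins only if $\theta_i\le\theta_j$ for all $j$.*

*Proof.* Let $\rho_{ij}(u,v)$ be the supremum of those $\lambda$ for which $C_i$ wins at some input with lengths $\lambda u$ on $E_i$ and $v$ on $E_j$. By Lemma 1, it is positive and finite, and $\rho_{ij}(u,v)\rho_{ji}(v,u)\le1$.

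Suppose that the product of the $\rho$'s around a cycle of two or three indices is less than $1$. Rescale the vectors so that each factor is less than $1$, and make the other sets $E_h$ so long that $C_h$ is dominated. Then no $C_i$ wins at any extension, a contradiction. So the product around every 2-cycle is $1$. Using both orientations, the same holds for triangles.

The pairs $(i,u)$ are the vertices of a complete multipartite graph with at least three parts, whose cycles are generated by triangles. Hence $\rho_{ij}(u,v)=\theta_j(v)/\theta_i(u)$ for some positive functions $\theta_i$. They inherit homogeneity and monotonicity from $\rho$. □

This construction determines the $\theta_i$ up to a common factor. So relabeling carries them to proportional gauges. A permutation that preserves the family preserves the gauges, since it has finite order.

The following is a version of Bohnenblust's argument [2] that needs only partial associativity.

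**Lemma 4.** *Let $\circ$ be a commutative, nondecreasing, homogeneous operation on $[0,\infty)$ with $s\circ0=s$. Suppose that $(r\circ s)\circ t=(r\circ t)\circ s$ whenever $s\le r\circ t$ and $t\le r\circ s$. Then $s\circ t=\|(s,t)\|_q$ for some $q\in(0,\infty]$.*

*Proof.* Put $a_1=1$ and $a_{i+1}=a_i\circ1$. For $i\ge j\ge2$, induction on $i+j$ gives
$$a_i\circ a_j=(a_{i-1}\circ1)\circ a_j=(a_{i-1}\circ a_j)\circ1=a_{i+j}.$$
By homogeneity, $a_ia_j=a_{ij}$. A nondecreasing sequence with this property is $a_i=i^c$ for some $c\ge0$. If $c=0$, then $1\circ1=1$ and $\circ$ is the maximum. Otherwise $i^c\circ j^c=(i+j)^c$, and homogeneity and monotonicity give the claim with $q=1/c$. □

### 3.3 Long edges and short edges

Let $P,Q,S,T$ be distinct blocks of a $(k+1)$-partition $M$. For lengths $u$ on $P\times Q$, let $\tau_{PQ}(u)=\tau^{M,ST}_{PQ}(u)$ be the supremum of those $t$ for which $M_{ST}$ wins at some input with lengths $u$ on $P\times Q$ and constant length $t$ on $S\times T$.

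By Lemma 1, $\tau_{PQ}$ is a gauge with $\min u/\Gamma\le\tau_{PQ}(u)\le\Gamma\max u$, and $M_{PQ}$ can win at such an input only if $t\ge\tau_{PQ}(u)$. It is invariant under permutations inside $P$ and inside $Q$.

**Lemma 5.** *Let $P,Q,R,S,T$ be distinct blocks of $M$. If $M_{PQ}$ wins at $d$, then $\tau^{M,ST}_{PQ}(d)\le\tau^{M,ST}_{QR}(d)$.*

*Proof.* Otherwise, after a perturbation, $F(d)=M_{PQ}$ and $\tau_{QR}<t<\tau_{PQ}$ for some $t$. Pass to the following variant. Give $S\times T$ a constant length above $t$. Make the edges of $M$ very short, and those inside $S$ and $T$ shorter still. Put $P\cup Q\cup R$, $S\cup T$ and the other blocks far apart.

Now lower $S\times T$ to $t$, and let $W$ be the output. By Lemma 2, either $S$ and $T$ are clusters of $W$, or $S\cup T$ is. In the first case $W=M_{PQ}$ by consistency, so $t\ge\tau_{PQ}$. In the second, $W=M_{ST}$, which would otherwise dominate it, so $t\le\tau_{QR}$. Both are contradictions. □

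**Lemma 6.** *For each $m$, the gauges $\tau^{M,ST}_{PQ}$ with $|P|=1$ and $|Q|=m$ are within constant factors of one another.*

*Proof.* By relabeling, fix $P$ and $Q$. Define an input $d_t$ as follows. It has lengths $u$ on $P\times Q$. Among the points outside $P\cup Q$, it has length $t/\Gamma$ inside blocks of $M$, length $t$ on $S\times T$, and length $\Gamma t$ otherwise. The edges inside $Q$ are very short, and $P\cup Q$ is far from the rest. By Lemma 2(b) and domination, the output is $M_{ST}$ or $M_{PQ}$. It is the former for $t<\tau(u)$ and the latter for $t>\tau(u)$.

Let $\tau'$ and $d'_{t'}$ come from another choice $M',S',T'$ in which $M'$ refines $M_{ST}$. Take $t<\tau(u)$ and $t'>\tau'(u)$. Since $M'_{PQ}\setminus M_{ST}=P\times Q$, Lemma 1(b) gives $t\le\Gamma^2t'$. Thus $\tau\le\Gamma^2\tau'$.

Such steps let us change the pair $S,T$, or redivide the union of two blocks other than $P,Q$. They connect any two choices. □

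**Lemma 7.** *At least one of the following holds.*

- *(L) For all $0<a<b$ there is an $h$ with this property. If $C$ wins, all lengths are at least $a$, and all edges from $x$ to some other cluster are at most $b$, then all edges from $x$ to its own cluster are at most $h$.*
- *(S) There is a $\Lambda$ with this property. If $M_{PQ}$ wins at $d$, $\{x\}$ is a block of $M$, and $xy\notin M_{PQ}$, then $\min_{P\times Q}d\le\Lambda\, d(x,y)$.*

*Proof.* For $1\le m\le n-k$ and $\tau$ as in Lemma 6, let $j_m\in\{1,\dots,m\}$ be the least $j$ such that $\tau(1,\dots,1,t,\dots,t)$, with $j$ ones, is bounded as $t\to\infty$.

If $j_m=m$ for all $m$, Lemma 5 gives (L). If $j_m=1$ for all $m$, then $\tau(u)=O(\min u)$, and (S) follows. Indeed, let $B$ be the block of $y$. Use Lemma 5 when the pairs $P,Q$ and $\{x\},B$ share a block. When they do not, shorten $P\times Q$ to its minimum and use the definition of $\tau^{M,PQ}_{\{x\}B}$.

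We show by induction on $m$ that one of these two patterns holds. There is nothing to prove for $m\le2$. Let $m\ge3$, put $j=j_m$, and isolate a set $Y$ of $m+2$ points.

Order the edges in $Y$, and call the $j_i$-th edge of a star with $i$ edges its *pivot*. Choose the lengths in this order, each large enough in terms of the earlier ones. Then $\tau$ compares disjoint stars as their pivots compare. By Lemma 5, a winning cut satisfies:

1. If $x$ is not alone on its side, the pivot of its star to its own side precedes the pivot of its star to the other side.
2. If one side is $\{x\}$, $y\neq x$, and $Z=Y\setminus\{x,y\}$, the pivot of the star from $y$ to $Z$ precedes that from $x$ to $Z$.

In each of the two ways the induction could fail, we give an order for which no cut qualifies.

*Suppose $j_i=i$ for $i<m$, but $j<m$.* Write $Y=\{a,x,z\}\cup V$ and fix $v\in V$. Use the order
$$\text{edges in }V\cup\{x\}\text{ except }xv;\quad za;\quad z\times V;\quad zx;\quad xa;\quad a\times(V\setminus\{v\});\quad xv;\quad av.$$
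The farthest point from each member of $V$ is $a$, from $x$ it is $v$, and from $z$ it is $x$. If both sides have at least two points, condition 1 separates each point on a side of size at least three from its farthest point. This leaves only the cut with side $\{a,x\}$, which violates condition 1 at $x$.

The side $\{a\}$ violates condition 1 at $z$. Every other singleton side $\{b\}$ violates condition 2 with $y=a$. This is clear for $b=z$. For $b\ne z$, the first edge in the star of $b$ precedes $za$ and its first $m-1$ edges precede $xa$, while $za$ is the only edge at $a$ before $xa$.

*Suppose $j_i=1$ for $i<m$, but $j\ge2$.* Write $Y=\{y_1,\dots,y_{m+2}\}$. Begin the order with
$$y_1y_2,\ \dots,\ y_my_{m+1};\quad y_{m+1}y_{m-1},\ \dots,\ y_{m+1}y_{m+1-j};\quad y_{m+1}y_{m+2};\quad y_1y_{m+2}.$$
The nearest point to $y_{i+1}$ is $y_i$. By condition 1, each point on a side of size at least three is with its nearest point. This leaves only the cuts with side $\{y_{m+1},y_{m+2}\}$ or $\{y_{m+2}\}$. The first violates condition 1 at $y_{m+1}$. The second violates it at $y_1$, which has fewer than $j$ edges before $y_1y_{m+2}$. □

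### 3.4 Min-sum proofs

Assume (L) in this subsection.

**Lemma 8.** *Choose at most $k$ points as* anchors*, and forbid some edges between anchors and other points. If there are $k$ anchors, suppose no point is forbidden from all of them. By lengthening only the forbidden edges and the edges between anchors, we can ensure that every winner separates the anchors and avoids the forbidden edges. The same lengths work for all inputs in a compact set.*

*Proof.* Make the forbidden edges long, and then the edges between anchors much longer. If two anchors share a cluster, some cluster has no anchor, contradicting (L). Once the anchors are separated, every other point has a cluster to which it has no forbidden edge, and (L) applies again. □

By anchoring one point in each of $k$ blocks, we can thus confine every other point to a chosen list of blocks, without changing its edges to those blocks.

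In particular, Lemma 3 applies to the $k$ ways of adding $x$ to a $k$-partition $K$ of $X\setminus\{x\}$. It gives symmetric gauges $\theta^K_Z$, $Z\in K$, of the lengths from $x$ to $Z$. By (L), each is unbounded in every single coordinate. We say that $x$ *prefers* $Z$ to $A$ if the ratio $\theta^K_Z/\theta^K_A$ is less than $1$. In a winner, no point of a non-singleton cluster prefers another cluster.

In the next two lemmas, $Z,A,B$ are distinct blocks of $K$, $|Z|\ge2$, and $K'$ is obtained by moving a point $y$ from $Z$ to $B$. Write $Z'=Z\setminus\{y\}$.

**Lemma 9.** *With $t=d(x,y)$, we have $\theta^K_Z(u,t)/\theta^K_A(v)\ge\theta^{K'}_{Z'}(u)/\theta^{K'}_A(v)$.*

*Proof.* Otherwise scale $v$ so that, of $Z'$ and $A$, the point $x$ prefers $Z'$ when $y$ is there and $A$ when $y$ is in $B$. Give $y$ length $\epsilon$ to $Z'$ and $c\epsilon$ to $B$. For large $c$, it prefers $Z'$ when $x$ is in $A$. If $\epsilon$ is then small compared with $t$, it prefers $B$ when $x$ is in $Z'$.

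Confine $x$ to $\{Z',A\}$, $y$ to $\{Z',B\}$, and all other points to their blocks. None of the four possibilities wins. □

Put $\kappa^K_Z=\theta^K_Z(1,0,\dots,0)$. By Lemma 9 and induction on $|Z|$, it is positive.

**Lemma 10.** *If $|Z|\ge3$, then $\theta^K_Z$ and $\theta^{K'}_{Z'}$ are multiples of $\|\cdot\|_p$ for the same $p\in(0,\infty]$, and $\kappa^K_Z/\kappa^K_A=\kappa^{K'}_{Z'}/\kappa^{K'}_A$.*

*Proof.* Choose $z\in Z'$ and a fourth block $D$, and put $Z_0=Z\setminus\{y,z\}$. Confine $x,y,z$ to $\{Z_0,A\}$, $\{Z_0,B\}$, $\{Z_0,D\}$, and all other points to their blocks. A *state* is the set of those among $x,y,z$ that are in $Z_0$. Use constant lengths on $y\times B$ and on $z\times D$.

For now, give $y$ and $z$ length $0$ to $Z_0$. Let $d(x,y)=s$. Take $d(y,z)$ to be the fixed multiple of $s$ for which $y$ has the same ratio for joining $\{x\}$ as for joining $\{z\}$. Let $g(s,t)$ be the length of $xz$ at which the ratio of $z$ for joining $\{x\}$ equals its ratio for joining $\{x,y\}$ when $d(x,z)=t$. These choices exist because the $\kappa$'s are positive. The function $g$ is continuous and homogeneous. We claim that for all lengths $u$ on $x\times Z_0$ and $v$ on $x\times A$,
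$$\frac{\theta^K_Z(u,s,t)}{\theta^K_A(v)}=\frac{\theta^{K'}_{Z'}(u,g(s,t))}{\theta^{K'}_A(v)}.\tag{2}$$

If not, scale $v$ so that $1$ lies strictly between the two sides. Choose $t'$ slightly to the appropriate side of $g(s,t)$, and scale $z\times D$, so that $z$ has the opposite preferences to $x$. We can then name $\{w,w'\}=\{x,z\}$ so that:

1. With $y$ in $Z_0$ and $d(x,z)=t$, $w$ prefers to join $w'$, and $w'$ prefers to leave $w$.
2. With $y$ in $B$ and $d(x,z)=t'$, $w'$ prefers to join $w$, and $w$ prefers to leave $w'$.

Lengthen $yw$ slightly and scale $y\times B$, so that $y$ prefers to join $\{w'\}$ but to leave $\{w\}$. Replace the zero lengths by small positive ones.

In setting 1, with $y$ confined to $Z_0$, the output is $\{y,w\}$, since Lemma 9 rules out $\{y\}$. By Lemma 1(a), $\{y,w'\}$ is then never returned, whatever the length of $xz$ or the list of $y$. In the same way, setting 2 has output $\{w'\}$, so $\{w\}$ is never returned.

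Now give $y$ both choices and make $xz$ very long, which rules out the states containing both $x$ and $z$. The preferences of $y$ rule out $\{w'\}$ and $\{y,w\}$. By Lemma 9, $y$ prefers to join $\emptyset$ and $w$ prefers to join $\{y\}$. No state is left, and (2) follows.

Let $\phi=\theta^K_Z/\kappa^K_Z$ and $\psi=\theta^{K'}_{Z'}/\kappa^{K'}_{Z'}$. Taking coordinate vectors for $u,v$ and $s=t=0$ in (2) gives the stated equality of ratios. Hence $\phi(u,s,t)=\psi(u,g(s,t))$. Taking $u=0$ gives $g(s,t)=\phi(0,s,t)$, which we denote by $s\circ t$. Thus $\phi(u,s,t)=\phi(u,s\circ t,0)$. Since $\phi$ is symmetric in at least three variables, $\circ$ is associative. Lemma 4 finishes the proof. □

**Lemma 11.** *If $|Z|=2$ and $|A|=1$, then $\theta^K_Z=\kappa^K_A\|\cdot\|_p$ for some $p\in(0,\infty]$.*

*Proof.* Put $s\circ t=\theta^K_Z(s,t)/\kappa^K_A$. By Lemma 9, $s\circ t\ge\max(s,t)$. Isolate $Z\cup A\cup\{x\}$, keeping the other blocks. Rename its points $a,b,c,e$, and write $ab$ for $d(a,b)$.

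Suppose that $(s\circ r)\circ t<(s\circ t)\circ r$. For small $\delta>0$ we can set
$$ab=s,\qquad ac=(s\circ r)+\delta,\qquad be=(s\circ t)-\delta,\qquad ac\circ t<ce<be\circ r.$$

First let $bc=t$ and make $ae$ long, so that it is cut. The point $c$ prefers to move in $ab|ce$ and in $a|bce$, and $b$ prefers to move in $abc|e$. The output is $ac|be$.

Next let $ae=r$ and make $bc$ long. The point $a$ prefers to move in $ac|be$ and in $ace|b$, and $e$ prefers to move in $abe|c$. The output is $ab|ce$. This contradicts Lemma 1(a).

So $\circ$ is associative. Then $(1\circ0)^2=1\circ0\ge1$, so $1\circ0=1$ and Lemma 4 applies. □

Given a block $Z$ of size at least two, move points into it until the other blocks are singletons. This preserves its exponent, and the resulting partitions are all isomorphic. So there is a single exponent $p$.

If $|Z|>|A|$, move points from $Z$ to a third block until $|Z|=\max(|A|,2)$. This preserves $\kappa_Z/\kappa_A$, which is therefore $1$, by symmetry or by Lemma 11. Thus *every point compares clusters by the $\ell_p$ norm of its edges to them.*

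**Lemma 12.** *Write $\|E\|$ for the $\ell_p$ norm of the lengths on $E$. If $C$ wins, then $\|C\setminus C'\|\le\|C'\setminus C\|$ for every $k$-clustering $C'$.*

*Proof.* Take as anchors a largest set of points that both $C$ and $C'$ separate, and let $\mu$ be its size. If $\mu=k$, call a point *moved* if it has different anchors in $C$ and $C'$, and choose the anchors to minimize the number of moved points. We use induction on $k-\mu$ and, when $\mu=k$, on that number.

Suppose the claim fails. Passing to a variant with short common edges, assume $F(d)=C$ and $\|C'\|<\|C\|$. Call the edges outside $C\cup C'$ *free*. By Lemma 1(a), no change of free edges makes the output $C'$. We first find free edges $x\times T$ whose shortening makes $x$ prefer another cluster of $C$.

*If $\mu=k$,* every edge of $C\setminus C'$ has a moved endpoint. The stars from moved points to the unmoved points of their $C'$-clusters are disjoint subsets of $C'\setminus C$. Hence, for some moved $x$, this star has smaller norm than the star of $x$ in $C$. Let $T$ be the set of moved points in the $C$-cluster containing the $C'$-anchor of $x$. The edges $x\times T$ are free.

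*If $\mu<k$,* let $T$ be a $C$-cluster without an anchor, and take $x$ in a $C'$-cluster without an anchor. By maximality, the $C$-cluster of $x$ has an anchor $a$, and the $C'$-cluster of each $y\in T$ has an anchor $a_y$. Also $a_y\ne a$, since otherwise $a$ could be replaced by $x$ and $y$. Again the edges $x\times T$ are free.

Shorten $x\times T$ continuously until $C$ no longer wins. Along this path, use Lemma 8 to forbid all free edges between anchors and other points. At the moment the output changes, $C$ and a new output $W\ne C,C'$ both win. By consistency, $W$ contains an edge $xy$ with $y\in T$.

If $\mu=k$, every point has in $W$ its anchor from $C$ or from $C'$. So $(C,W)$ and $(W,C')$ both have fewer moved points. If $\mu<k$, the cluster of $xy$ in $W$ has no anchor, because $a\neq a_y$. Adding $y$ or $x$ to the anchors shows that both pairs have larger $\mu$.

By induction, $\|C\|\le\|W\|\le\|C'\|$, a contradiction. □

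### 3.5 Minimum cut and linkage proofs

Assume (S) in this subsection.

**Lemma 13.** *For each $a>0$ there is an $\epsilon>0$ with this property. If $N$ has at least $k$ blocks, $d\le\epsilon$ on $N$, and $d\ge a$ elsewhere, then $N\subseteq F(d)$.*

*Proof.* Choose a root in each block. First give the edges from each root to its block length $\epsilon<\min(a,a/\Lambda)$, and the other edges of $N$ length $a$. Suppose the output separates $x$ from its root $y$.

If $x$ is not a singleton, splitting it off contradicts (S). If it is, some cluster meets two blocks of $N$, since the output cannot properly refine $N$. Splitting that cluster along a block contradicts (S).

So the output contains $N$, and by consistency we may shorten the edges of $N$. □

Lemma 3 therefore applies to the merges of any $(k+1)$-partition $M$. We express the result in the *similarities* $1/d$. There are gauges $\sigma^M_{PQ}$ of the similarity matrix on $P\times Q$, called *scores*, such that a winning merge has the largest score. One merge *beats* another if its score is larger.

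If $P=\{x\}$, the score is positive on every nonzero matrix. Otherwise, give one edge $xy$ of $P\times Q$ similarity $1$, give a pair of other blocks a constant similarity below $1/\Lambda$, and let the remaining similarities between blocks be near $0$. The latter pair is merged, contradicting (S).

**Lemma 14.** *Let $P,Q,R,S,T$ be distinct blocks of a $(k+2)$-partition $N$, and let $\sigma^0,\sigma^1,\sigma^2$ be the scores for $N_{ST},N_{QR},N_{PQ}$. Let $u,v,w\ge0$ and $g>0$ be similarities on $P\times Q$, $Q\times R$, $P\times R$ and $S\times T$. If $\sigma^0_{PQ}(u)=\sigma^0_{QR}(v)$ is positive and at least $\sigma^0_{PR}(w)$, then*
$$\frac{\sigma^1_{P,Q\cup R}(u,w)}{\sigma^1_{ST}(g)}=\frac{\sigma^2_{P\cup Q,R}(v,w)}{\sigma^2_{ST}(g)}.\tag{3}$$

*Proof.* By symmetry, suppose the left side is smaller. Scale $g$ so that $1$ lies strictly between the sides. Scale $u$ up slightly, and replace zeros by tiny positive numbers. Make the edges of $N$ short, and put $P\cup Q\cup R$, $S\cup T$ and the other blocks far apart.

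By Lemmas 2 and 13 there are four candidates. Both $P|QR|ST$ and $PR|Q|ST$ are beaten as merges of $N_{ST}$. The candidate $PQ|R|ST$ is beaten as a merge of $N_{PQ}$, and $PQR|S|T$ as a merge of $N_{QR}$. So nothing wins. □

Varying $g$ in (3) shows that moving points between two other blocks changes $\sigma_{ST}$ only by a constant factor. So, up to a factor, a score depends only on its matrix. Taking $|R|=1$, $w=0$ and $v$ constant shows that $\sigma^1_{P,Q\cup R}(u,0)$ is a positive multiple of $\sigma^0_{PQ}(u)$. Hence
$$\sigma^M_{PQ}=\kappa^M_{PQ}\,\phi,\qquad \kappa^M_{PQ}>0,$$
for one function $\phi$ of matrices with $\phi(1)=1$. It is unchanged by transposition, by permuting rows or columns, and by deleting a zero row or column. Write $s\circ t$ for its value on the $1\times2$ matrix $(s,t)$.

**Lemma 15.** *We have $s\circ t=\|(s,t)\|_q$ for some $q\in(0,\infty]$. If $q<\infty$, the numbers $\kappa^M_{PQ}$ are equal for each $M$. For every $q$, if blocks $P,Q,R$ have sizes $1,2,1$, then $\kappa^M_{PQ}\ge\kappa^M_{PR}$.*

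*Proof.* Take four blocks $A,B,C,Z$ of a $(k+2)$-partition, and points $a,b,c,z$ in them. By Lemmas 2 and 13, we can restrict the output to the seven cuts of these blocks, denoted $[A]$, $[AB]$, and so on. Give $bz,bc,az,ab,cz$ similarities $1,s,t,\alpha,\beta$. Give all other edges between these blocks similarity $0$. Strict comparisons survive when zeros are replaced by small positive numbers.

For three constants $\lambda_i$, each a ratio of two $\kappa$'s:

- $[A]$ beats $[AB]$ if $\alpha<\lambda_1(1\circ s)$;
- $[C]$ beats $[AB]$ if $\beta<\lambda_2(1\circ t)$;
- $[A]$ beats $[C]$ if $\alpha\circ t<\lambda_3(\beta\circ s)$.

Reversing an inequality reverses the comparison. Take $\alpha$ and $\beta$ near their two thresholds. The cut $[AC]$ is beaten by $[A]$. For small $s,t$, so are $[B]$ and $[AZ]$, and $[Z]$ is beaten by $[C]$. Whenever these four cuts are beaten, we must have
$$\big(\lambda_1(1\circ s)\big)\circ t=\lambda_3\Big(\big(\lambda_2(1\circ t)\big)\circ s\Big).\tag{4}$$
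Otherwise, moving $\alpha$ and $\beta$ slightly off their thresholds in opposite directions makes the remaining three cuts beat one another cyclically.

First let the four blocks be singletons. By symmetry, $\lambda_3=1$ and $\lambda_1=\lambda_2=\lambda$, the ratio $\kappa^M_{PQ}/\kappa^M_{PR}$ in the last assertion. The cuts $[B]$, $[Z]$, $[AZ]$ are beaten when, respectively,
$$t<1\circ s,\qquad s<1\circ t,\qquad t<\lambda(1\circ\beta).$$
With $t=0$ and $s<1$, equation (4) reads $1\circ s=1\circ(s/\lambda)$. If $\lambda\ne1$, iterating towards $0$ gives $1\circ s=1$ on $[0,1]$, so $q=\infty$. If $\lambda=1$, equation (4) holds for $t<s<1\circ t$. By continuity, symmetry and homogeneity, this gives the hypothesis of Lemma 4.

Suppose $\lambda<1$, so that $q=\infty$. Give the three edges at $b$ similarity $1$ and the other three similarity $0$. A cut that separates one leaf is beaten by moving $b$ to that leaf. Every other cut is a merge of score $0$, and is beaten as well. Hence $\lambda\ge1$.

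Finally let $q<\infty$, with arbitrary blocks. Raise (4) to the power $q$ and compare the coefficients of $1,s^q,t^q$. This gives $\lambda_1=\lambda_2=\lambda_3=1$. Thus $\kappa^M_{PQ}=\kappa^M_{QR}$ whenever one of $P,Q,R$ can be split. For three singletons the equality holds by symmetry. □

**Lemma 16.** *$\phi$ is the $\ell_q$ norm of the entries.*

*Proof.* Consider a nonzero $i\times j$ matrix with $i\le j$, and use induction on $i+j$. The cases $i+j\le3$ are known.

Let $P$ index the rows, and divide the columns into groups $Q,R$ with submatrices $u,w$. By (3) and induction, if $\kappa^0_{PQ}\|u\|_q\ge\kappa^0_{PR}\|w\|_q$, we may replace $u$ by any matrix of equal norm without changing $\phi$. In particular, we may *concentrate* it into a single entry. One of the two groups can always be concentrated. If it has at least two columns, a zero column appears and we are done. This settles $j\ge4$.

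Let $q<\infty$, so the $\kappa$'s are equal. For $j=3$, concentrate the two columns of largest norm. For a $2\times2$ matrix, let $u$ be the column of larger norm. Then (3) equates $\phi(u,w)$ with a constant multiple of the value of $\phi$ on the $3\times1$ matrix $(\|u\|_q,w)$. The constant is $1$ by normalization.

Let $q=\infty$. By monotonicity it suffices to treat the all-ones matrix. In the $1\times3$ case, two columns can be concentrated, by Lemma 15. In the remaining cases $i\ge2$. Either two columns can be concentrated, or, by symmetry, each single column can. In the latter event, concentrate the columns one at a time into the first row, which leaves a zero row. □

For finite $q$, it remains to pass from merges to arbitrary clusterings. In the next lemma, $w(C)$ is the total weight of the edges of $C$, and two partitions *meet* if they share an edge.

**Lemma 17.** *Let $f$ map nonnegative edge weights on $k+r$ nodes, $r\ge2$, to $k$-partitions. Suppose that $f(w)$ is unchanged by raising weights inside it and lowering weights outside it, and that it is at least as heavy as every $k$-partition it meets. Then $f(w)$ is a heaviest $k$-partition.*

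*Proof.* Call $(C,C')$ *bad* at $w$ if $f(w)=C$ and $T:=w(C)<w(C')$. Then $C$ and $C'$ are disjoint. We set all *free* edges, those outside $C\cup C'$, to weight $0$.

For $\{A,B\}=\{C,C'\}$, let $A^-$ be a heaviest $(k+1)$-partition refining $A$, and let $h(A)$ be its weight. Write $A^-+e$ for the result of merging the blocks at the ends of $e$. For $e\in B$, this partition meets $C$, so
$$h(A)+w(e)\le T\qquad(e\in B).\tag{5}$$
Since $w(C')>T$, it follows that $0<h(A)<w(A)$ for both choices of $A$. In particular, every non-singleton node of $A$ has a positive edge in $A$.

We will repeatedly raise some free edges in proportion to a parameter $\lambda\ge0$. If the output changes, let $\lambda^*$ be the switching value, $w^*$ the weights there, and $W\neq C$ an output at parameters arbitrarily close to $\lambda^*$. The following facts hold by the hypotheses and continuity.

- $W$ contains a raised edge.
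- At $w^*$, both $C$ and $W$ are at least as heavy as the partitions they meet. So $W$ cannot meet both $C$ and $C'$.
- If $w^*(W)<w(C')$, then $(W,C')$ is bad at nearby weights. If $w^*(W)>T$, then $(C,W)$ is. At least one of these occurs.

*Step 1: we may assume that one member $A$ has an edge $e$ with $h(A)\ge w(A)-w(e)$.*

A free edge exists: if $aa'\in C$ and $g$ is in another block, then $C'$ cannot contain both $ag$ and $a'g$. Raise one free edge $e$. The output changes, because $C^-+e$ meets $C$ and becomes heavy. The positive edges of $W$ other than $e$ all lie in one of $C,C'$. Hence $W$ has a split that cuts no positive edge except $e$. Pass to the new bad pair, with $A=W$.

By (5), this property implies $h(A)\ge h(B)$. Fix an edge $aa'\in A^-$.

*Step 2: keeping $A$ and its weights, we may assume that $a$ is not a singleton of $B$.*

Suppose it is. Take a non-singleton block $U$ of $B$. At most one node of $U$ lies in the $A$-block of $a$. Let $b$ be that node if it exists, and any node of $U$ otherwise. Raise the free edges $ag$, for $g\in U\setminus\{b\}$, to $\lambda w(bg)$.

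Let $B^*$ be $B$ with $a$ and $b$ interchanged. It meets $B$, since $r\ge2$. Its weight increases strictly with $\lambda$ and equals $w(B)$ at $\lambda=1$. If the new output $W$ does not meet $B$, it contains just one raised edge $ag$, and
$$w^*(W)=w(W\cap A)+\lambda^*w(bg)\le h(A)+\lambda^*w(bg).\tag{6}$$

If $B=C$, then $B^*$ forces $\lambda^*\le1$. Whether or not $W$ meets $B$, we get $w^*(W)\le T$, using (5) and (6). So $(W,A)$ is bad.

If $B=C'$ and the output does not change for $\lambda<1$, then $(A,B^*)$ is bad for $\lambda$ slightly below $1$.

If $B=C'$ and $\lambda^*<1$, then $W$ meets $B$. Otherwise (5) and (6) give $w^*(W)<T$. But comparison with $A^-+ag$ gives $w(W\cap A)\ge h(A)>0$, so $W$ meets $C$ and $w^*(W)\ge T$, a contradiction. Hence $w^*(W)\ge w(C')>T$, and $(A,W)$ is bad.

In each case, $a$ is not a singleton of the new member.

*Step 3: contradiction.*

There is now a positive edge $ag\in B$. The edge $e=a'g$ is free, because $A$ and $B$ are disjoint. Raise it. The new output $W$ meets $A^-+e$, which contains $ag$. Therefore
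$$w^*(W)-w^*(e)>h(A)\ge h(B).$$
Since $w(W\cap A)\le h(A)$ and $w(W\cap B)\le h(B)$, the partition $W$ meets both $A$ and $B$. This is impossible. □

**Lemma 18.** *If $q=\infty$, then $F$ is a weighted single linkage. Otherwise it is a $(-q)$-min-sum function.*

*Proof.* For $q=\infty$, use Lemma 16 with $\omega=1/\kappa$.

For finite $q$, give each edge weight $d^{-q}$. We show that a winner $C$ is at least as heavy as any $C'$, by induction on the number $k+r$ of blocks of $N=C\cap C'$. For $r=1$, this follows from Lemmas 15 and 16.

Let $r\ge2$, and suppose the claim fails at $d$. After a perturbation, $F=C$ near $d$. Regard the blocks of $N$ as nodes. For weights $w\ge0$ between nodes and $\eta>0$, define $d_{w,\eta}$ as follows. The edges of $N$ have length $\eta$. The edges of $P\times Q$ have total weight $w(PQ)+\eta$, divided in the same proportions as in $d$.

By Lemma 13, $F(d_{w,\eta})$ is a partition of the nodes for small $\eta$. Let $f(w)$ be its limit as $\eta\to0$ along a fixed ultrafilter. Consistency gives the first hypothesis of Lemma 17, and the induction hypothesis gives the second. At the weights of $d$ we have $f=C$. So $C$ is at least as heavy as $C'$, a contradiction. □

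### 3.6 A weighted single linkage

**Theorem 4.** *For $k\ge4$ and $n=k+2$, some function with the four properties of Theorem 1 has switching function $\min(s,t)/2$.*

*Proof.* A $k$-clustering is now a triangle or a pair of disjoint edges. A *wedge* is a pair of adjacent edges, and its *size* is the length of its longer edge. Assume first that the lengths are distinct and that none is twice another. We identify edges with their lengths, and let $g$ be the shortest.

Order wedges by size and then by their shorter edge. If the first has size below $2g$, return its triangle. Otherwise, return the clustering generated by $g$ and the shortest other edge, where edges adjacent to $g$ count at half length.

We claim that a clustering with shortest edges $e<f$ is returned exactly when the edges outside it satisfy these conditions:

- For a triangle, they all exceed $f/2$, those touching the triangle exceed $e$, those adjacent to $e$ exceed $f$, and their wedges have size above $\min(f,2e)$.
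- For two disjoint edges, they all exceed $f$, those adjacent to $e$ exceed $2f$, those adjacent to $f$ exceed $2e$, and their wedges have size above $2e$.

The conditions are necessary by the minimality of the choices, since in the second branch every wedge has size above $2g$. Conversely, for a triangle with $f<2e$, they make $\{e,f\}$ the first wedge and give $f<2g$. In the other cases they give $g=e$, make all wedges larger than $2g$, and select $f$.

The conditions are preserved by variants. The only point to check is a change in the shortest edge of a triangle, and then the new $f$ is at most the old $e$. So the rule is consistent. It is rich by the same conditions, and invariant under scaling and relabeling.

For the remaining inputs, multiply the $i$-th length by $1+i\epsilon$ and take the output for all small $\epsilon>0$. This preserves the four properties. The second branch gives the switching function $\min(s,t)/2$. □
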